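# The finite-sample phase transition of Stackelberg buyers in repeated auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller explores, sets a bidder's reserve price by empirical revenue maximization on $n$ of his bids, and then exploits. Calauzènes, Nedelec, Perchet and El Karoui showed that thresholding stops beating truthful bidding once the weight $\alpha$ of exploration passes a critical constant. We determine how much better arbitrary bid functions can do. We consider one bidder who commits to a possibly randomized bid function, has smooth and strictly regular values on $[0,1]$, and faces a fixed smooth competition.

Let $\delta=1-\alpha$ and let $n$ be large. The optimal gain over truthful bidding has order $\delta^{6/5}$ when $\delta$ exceeds a large multiple of $n^{-5/3}$. It has order $n\delta^2$ when $\delta$ lies between $\exp(-n^{1/3})$ and a small multiple of $n^{-5/3}$. It thus jumps from order $n^{-7/3}$ to order $n^{-2}$ while $\delta$ changes by a constant factor. We prove that this transition has a sharp critical constant and a universal Brownian scaling limit.

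## Introduction

Online platforms meet the same buyers many times and use past bids to set reserve prices. The target is the monopoly price [1], and the standard way to learn it is empirical revenue maximization (ERM) [2, 3]. A buyer who values future auctions then has a reason to distort the data [4].

Tang and Zeng [5] and Nedelec et al. [6] studied a buyer who commits to a bid distribution that the seller learns. Calauzènes et al. [7] also charged this buyer for his distortions during exploration. When the seller knows the bid distribution, they found a phase transition within the class of thresholding strategies. With two uniform bidders, truthful bidding wins as soon as exploration has weight above about $0.762$. They also studied the larger class of quasi-regular responses. Separately, they showed that a modified thresholding strategy still lowers a reserve learned by ERM.

Other work considers finite samples. Lavi et al. [8] and Deng et al. [9] bound the effect on ERM of replacing one bid, or $o(\sqrt n)$ bids, by arbitrary numbers. A Stackelberg buyer may change all his bids, but pays according to the size of the changes. Muthukumar and Sahai [10] approximate optimal commitments in finite games to within about $n^{-1/2}$, which is far larger than the gains at the transition found here. Chao and Dobriban [11] study transport perturbations in location estimation, regression and density estimation.

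These results leave three questions open.

1. How much can the best bid function gain, jointly in the sample size and the weight of exploration?
2. Is there still a phase transition when all bid functions are allowed, and where is it?
3. How much of the optimal gain do the strategies of [7] obtain when exploration is long?

## 1 Framework and contributions

The bidder's value $X$ has distribution $F$ on $[0,1]$. A strategy $\beta$ maps $X$, possibly at random, to a bid $B\in[0,1]$. As in [7], he uses the same strategy in every auction, so his bids are i.i.d.

**Two-stage process with $n$ samples.**

1. **Exploration.** The bidder takes part in second-price auctions. The price to beat, including any exploration reserve, is $Y_1\sim G_1$. The seller records $n$ bids $B_1,\dots,B_n$.
2. **Exploitation.** The seller runs lazy second-price auctions, in which the highest competing bid is $Y_2\sim G_2$. The bidder's reserve $\hat r_\beta$ is the smallest recorded bid $r$ that maximizes $r\,\#\{i:B_i\ge r\}$.

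For $n=\infty$, the reserve is the smallest maximizer of $r\,\mathbb P(B\ge r)$. The stages have weights $\alpha$ and $\delta=1-\alpha$, and the bidder's utility is
$$
U(\beta)=\alpha\,\mathbb E\big[(X-Y_1)\mathbf 1\{B\ge Y_1\}\big]+\delta\,\mathbb E\big[(X-Y_2\vee\hat r_\beta)\mathbf 1\{B\ge Y_2\vee\hat r_\beta\}\big].
$$
Here $(X,B)$, the competition and the recorded sample are independent. Writing $\mathrm{tr}$ for truthful bidding, we study
$$
\Delta(\beta)=U(\beta)-U(\mathrm{tr}),\qquad \Gamma_n(\delta)=\sup_\beta\Delta(\beta).
$$

Let $v(q)=F^{-1}(1-q)$ and $R(q)=qv(q)$. All our results assume the following.

* **(A1)** $F$ has a positive $C^1$ density $f$ on $[0,1]$, and $R''<0$ on $[0,1]$. The latter says that the virtual value has a positive derivative.
* **(A2)** $G_1$ is $C^1$ on $[0,1]$, with $g=G_1'>0$ on $(0,1]$. The function $G_2$ is continuous and positive at the monopoly price.

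Condition (A2) covers one or more truthful competitors with distribution $F$. It allows both exploration schemes of [7], namely no reserve and a uniform reserve.

We write $q^*$ for the maximizer of $R$ and $r^*=v(q^*)$ for the monopoly price. Positive constants $c,C$ depend only on $(F,G_1,G_2)$ and may change between occurrences. Sample sizes exceed a constant $n_0$ of the same kind, and are finite unless stated otherwise.

Section 2 bounds the effect of any strategy on ERM. Section 3 answers the first two questions, and Section 4 answers the third.

## 2 Understanding the reaction of the learned reserve

A truthful bidder facing reserve $r$ in the second stage earns
$$
u(r)=\int_r^1(1-F(x))G_2(x)\,dx .
$$
This function is nonincreasing and $1$-Lipschitz. In the first stage, bidding $z$ at value $x$ loses $\ell(x,z)=\int_x^z(t-x)g(t)\,dt$. Define
$$
S(\beta)=\mathbb E\,u(\hat r_\beta)-\mathbb E\,u(\hat r_{\rm tr}),\qquad \operatorname{Loss}(\beta)=\mathbb E\,\ell(X,B).
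$$
At any fixed reserve, misreporting loses between $0$ and $|B-X|$. Hence
$$
\delta S(\beta)-\alpha\operatorname{Loss}(\beta)-\delta\,\mathbb E|B-X|\ \le\ \Delta(\beta)\ \le\ \delta S(\beta)-\alpha\operatorname{Loss}(\beta).\tag{1}
$$

A *profile* is a nonincreasing function $b:[0,1]\to[0,1]$. It represents the strategy that bids $b(q)$ at value $v(q)$, so $v$ is the truthful profile. Norms of profiles refer to Lebesgue measure.

**Lemma 1.** For every strategy $\beta$ there is a profile $b$ such that
$$
c\|b-v\|_2^2\le\operatorname{Loss}(b)\le\operatorname{Loss}(\beta).
$$
If $\operatorname{Loss}(\beta)$ is below a small constant, the reserves can be coupled so that $\mathbb P(\hat r_b\ne\hat r_\beta)\le2\exp(-2n^{1/3})$. For $n=\infty$ they are then equal.

The quantity $\|b-v\|_2$ is the quadratic Wasserstein distance between the bid and value distributions. Our main estimate bounds the response of ERM in this distance.

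**Theorem 1.** Let $b$ be a profile and $\varepsilon=\|b-v\|_2$. Compute $\hat r_b$ and $\hat r_v$ from the same $n$ values. Then
$$
\mathbb E|\hat r_b-\hat r_v|\le C\big(n^{-1/3}+\varepsilon^{1/3}\big),\tag{2}
$$
$$
\mathbb E|\hat r_b-\hat r_v|\le C\big(n^{1/2}\varepsilon+n^{5/3}\varepsilon^2\big)+2\exp(-2n^{1/3}).\tag{3}
$$

Both proofs are in Appendix A. No smoothness is required of $b$, which matters because the best manipulations can have atoms.

A *spike of height $H$ at quantile $p$* bids $v(p)+H$ on all values in $[v(p),v(p)+H]$, and is truthful elsewhere. Pooling overbids at the intended reserve already appears in the best response of Tang and Zeng [5].

Spikes give the intuition for (3). A spike costs about $H^3$. When $H$ is small, it moves the reserve far only if the empirical revenue curve has two distant, nearly tied peaks, one of them at the spike. For $H\ge1/n$, our bound on the probability of this event is also cubic in $H$. The comparison of these two cubic terms produces the transition.

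## 3 Phase transition over all bid functions

### 3.1 The optimal gain on each side of the transition

**Theorem 2.** There are constants $0<\lambda_0<\lambda_1$, depending only on $(F,G_1,G_2)$, such that:

1. If $\exp(-n^{1/3})\le\delta\le\lambda_0n^{-5/3}$, then $\;c\,n\delta^2\le\Gamma_n(\delta)\le C\,n\delta^2$.
2. If $\lambda_1n^{-5/3}\le\delta\le1$, then $\;c\,\delta^{6/5}\le\Gamma_n(\delta)\le C\,\delta^{6/5}$.

The proofs for this section are in Appendix B. In the first regime, the bidder attains the optimal order by moving bids near $r^*$ slightly toward $r^*$. In the second, one spike suffices.

**Remark.** If all auctions have equal weight and the seller uses every exploration bid, then $\delta\ge1/(n+1)$. For large $n$, a single exploitation auction already puts the game in the second regime. The first regime is reached when, for instance, the seller subsamples the bids or the bidder discounts the future.

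### 3.2 A sharp and universal critical point

Let $\mathcal W$ be a two-sided standard Brownian motion. For a finitely supported function $y:\mathbb R\to[0,\infty)$, let
$$
\zeta_y=\operatorname*{argmax}_{t\in\mathbb R}\{\mathcal W(t)-t^2+y(t)\},
$$
which is almost surely unique. The variable $\zeta_0$ has Chernoff's distribution [12], the usual limit in cube-root asymptotics [13]. For the cube-root rate of empirical monopoly prices, see Segal [14]. Define
$$
\Phi(\lambda)=\sup_y\Big\{\lambda\,\mathbb E\zeta_y-\sum_ty(t)^3\Big\}.
$$
This function does not depend on the auction. The auction enters through the constants
$$
\rho=\Big(\frac{2r^*}{|R''(q^*)|}\Big)^{2/3},\qquad A=r^*G_2(r^*)\rho,\qquad K=\frac{g(r^*)\rho^{3/2}}{6f(r^*)^2}.
$$

**Theorem 3.** The function $\Phi$ is finite and convex on $[0,\infty)$. There is a universal constant $\lambda_*\in(0,\infty)$ such that $\Phi=0$ on $[0,\lambda_*]$ and $\Phi>0$ beyond it. If $n^{5/3}\delta_n\to\lambda K/A$ with $\lambda\in(0,\infty)$, then
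$$
n^2\,\Gamma_n(\delta_n)\longrightarrow K\,\Phi(\lambda).
$$
Moreover, let $\beta_n$ be any strategies with $\Delta(\beta_n)\ge(1-o(1))\Gamma_n(\delta_n)$.

* If $\lambda<\lambda_*$, then $n^{1/3}(r^*-\hat r_{\beta_n})$ converges in law to $\rho\zeta_0/f(r^*)$, as it does under truthful bidding.
* If $\lambda>\lambda_*$, then $\liminf n^{1/3}\,\mathbb E(r^*-\hat r_{\beta_n})>0$.

The critical weight of exploration is therefore
$$
1-\alpha_c(n)\sim\lambda_*\frac KA\,n^{-5/3}.
$$

### 3.3 Consequence for the seller

The seller could stay below the transition by discarding samples. This does not improve the order of her error.

**Corollary 1.** Suppose $\delta>0$ is below a small constant. Every strategy with $\Delta(\beta)\ge\Gamma_n(\delta)/2$ satisfies
$$
c\big(n^{-1/3}+\delta^{1/5}\big)\le\mathbb E|\hat r_\beta-r^*|\le C\big(n^{-1/3}+\delta^{1/5}\big).
$$

Samples beyond order $\delta^{-3/5}$ thus improve the accuracy of ERM by at most a constant factor.

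## 4 Comparison with thresholding and quasi-regular responses

We now take $n=\infty$, as in the best-response results of [7]. A strategy is *quasi-regular* if $r\mapsto r\,\mathbb P(B\ge r)$ is quasi-concave. Let $\Gamma^{\rm qr}_\infty(\delta)$ be the optimal gain in this class.

**Theorem 4.** As $\delta\to0$,
$$
\Gamma_\infty(\delta)\sim\frac56\,\frac{A^{6/5}}{(6K)^{1/5}}\,\delta^{6/5},\qquad c\,\delta^{5/4}\le\Gamma^{\rm qr}_\infty(\delta)\le C\,\delta^{5/4}.
$$

The proof is in Appendix C. The transition at a constant $\alpha_c$ in [7, Section 3.2] is thus specific to the thresholding class. The best quasi-regular response stays profitable as $\alpha\to1$, but its share of the optimal gain vanishes at rate $\delta^{1/20}$.

**Numerical application.** Let $F$, $G_1$ and $G_2$ be uniform. Then $A=2^{-8/3}$, $K=1/12$ and $\Gamma_\infty(\delta)\sim\frac5{48}\delta^{6/5}$.

Take $\alpha=0.99$, well above $0.762$. Bidding $0.35$ on values in $[2/7,0.35]$, and truthfully elsewhere, lowers the reserve from $0.5$ to $0.35$. Utility per exploration auction falls by $4.4\cdot10^{-5}$. Utility per exploitation auction rises by $0.0357$, or $43\%$. The net gain is $3.1\cdot10^{-4}$.

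## 5 Conclusion

Under (A1) and (A2), the two-stage game against ERM has a phase transition over all bid functions, at $1-\alpha$ of order $n^{-5/3}$. Theorem 2 gives the optimal order of the gain on each side. We characterize $\lambda_*$ variationally but do not compute it. Bidders who adapt to the realized sample, several strategic bidders and other learning rules are not covered.

## A Proofs of the results in Section 2

**Notation.** Put $\nu=n^{1/3}$ and $L=\max|v'|\ge1$. Let $Q_1,\dots,Q_n$ be the uniform quantiles of the sampled values, and set
$$
N(q)=\#\{i:Q_i\le q\},\qquad W(q)=N(q)-nq,\qquad Z(q)=v(q)N(q),\qquad M=\max Z .
$$
Almost surely $Z$ has a unique maximizer. For a profile $b$, write $h=b-v$ and $\varepsilon=\|h\|_2$. Let $\hat q_b$ be the largest sample point whose bid is $\hat r_b$. It maximizes $b(q)N(q)$ over $[0,1]$.

The DKW inequality [15] states that $\mathbb P(\sup|W|>t)\le2e^{-2t^2/n}$. So the event $\mathcal E=\{\sup|W|\le\nu^2\}$ fails with probability at most $2e^{-2\nu}$.

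### A.1 Technical lemmas and proof of Lemma 1

**Lemma 2.** If $|h(p)|>t>0$, then $|h|>t/2$ on a subinterval of $[0,1]$ of length $t/(2L)$ with endpoint $p$. Consequently $\|h\|_\infty^3\le8L\varepsilon^2$.

*Proof.* If $h(p)>t$, then $v(p)<1-t$, so $p>t/L$. On $[p-t/(2L),p]$ we have $b\ge b(p)$ and $v\le v(p)+t/2$. If $h(p)<-t$, argue in the same way to the right of $p$. ∎

*Proof of Lemma 1.* Let $b_0$ be the nonincreasing quantile function of $B$. The loss $\ell(x,z)$ is a function of $x$, plus a function of $z$, minus $xG_1(z)$. The rearrangement inequality therefore gives $\operatorname{Loss}(b_0)\le\operatorname{Loss}(\beta)$.

Put $a=R(q^*)/2$. Let $b=b_0$ where $b_0>a$, and $b=\min(v,a)$ elsewhere. This is a profile lying between $b_0$ and $v$, so $\operatorname{Loss}(b)\le\operatorname{Loss}(b_0)$.

At each point, either $b=v$ or $b\ge a$. For $z\ge a$, the half of the segment between $x$ and $z$ that is adjacent to $z$ lies in $[a/2,1]$, where $g\ge c$. Thus $\ell(x,z)\ge c(x-z)^2$, and $\operatorname{Loss}(b)\ge c\varepsilon^2$.

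If the loss is small, Lemma 2 makes $\|h\|_\infty$ small. On $\mathcal E$ we then have $b(q^*)N(q^*)>an$, so no price at most $a$ is optimal. Prices above $a$ earn the same under $b$ and $b_0$. Hence $\hat r_b=\hat r_{b_0}$ on $\mathcal E$, and $\hat r_{b_0}$ has the law of $\hat r_\beta$. For $n=\infty$, use expected revenues in the same argument. ∎

**Lemma 3.** Let $D(s)=\sup\{|q-q^*|:Z(q)\ge Z(q^*)-s\}$ for $s\ge0$. For $d>0$,
$$
\mathbb P(D(s)>d)\le\frac C{nd^3}\quad\text{if }d\ge C\sqrt{s/n},\qquad\quad \mathbb P\big(M-Z(q^*)>nd^2\big)\le\frac C{nd^3}.
$$
For every profile,
$$
\big(\mathbb E|\hat q_b-q^*|^2\big)^{1/2}+\big(\mathbb E|\hat r_b-r^*|^2\big)^{1/2}\le C\big(\nu^{-1}+\varepsilon^{1/3}\big).\tag{4}
$$

*Proof.* We use the standard peeling argument [13]. We have
$$
Z(q)-Z(q^*)\le-cn(q-q^*)^2+\xi(q),\qquad \xi(q)=v(q)\big(W(q)-W(q^*)\big)+(v(q)-r^*)W(q^*).
$$
Up to sign, the increments of $W$ on either side of $q^*$ have the law of $W$ started at $0$. Apply Doob's inequality to the martingale $W(t)/(1-t)$ if $d\le1/2$, and DKW otherwise. This gives $\mathbb E\sup_{|q-q^*|\le d}\xi(q)^2\le Cnd$.

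Suppose $d\ge C\sqrt{s/n}$. By Markov's inequality, the shell $2^jd<|q-q^*|\le2^{j+1}d$ contains a point with $Z(q)\ge Z(q^*)-s$ with probability at most $C/(n8^jd^3)$. Summing over $j\ge0$ proves the first bound. For the second, either $D(0)>d$, or $\xi$ exceeds $nd^2$ within distance $d$ of $q^*$.

Finally, $Z(\hat q_b)\ge M-2n\|h\|_\infty$ and $|\hat r_b-r^*|\le L|\hat q_b-q^*|+\|h\|_\infty$. Integrating the first bound and using Lemma 2 gives (4). ∎

### A.2 Two nearly tied peaks

For $q\in[0,1]$ and $s>0$, define
$$
\mathcal A=\mathcal E\cap\{Z(q)\ge M-s\},\qquad \Xi(q,s)=\mathbf 1_{\mathcal A}\Big(\frac sn+\max\{|Q_i-q|:Z(Q_i)\ge M-s\}\Big).
$$

**Lemma 4.** Fix $C_0$. For $0<s\le C_0\nu$, with constants that may also depend on $C_0$,
$$
\mathbb E\,\Xi(q,s)\le Cn^{-4/3}(s+s^3)\,e^{-c\nu|q-q^*|}.
$$
The same bound holds conditionally on $Q_1=q$.

*Proof.* Put $z=Z(q)$. Call a sample point $p\ne q$ a *hit* if $|Z(p)-z|\le s$. On $\mathcal A$, every point other than $q$ that enters the maximum defining $\Xi$ is a hit.

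On $\mathcal E$ we have $|Z-nR|\le\nu^2$. So on $\mathcal A$, the point $q$ and all hits lie within $C\nu^{-1/2}$ of $q^*$. We may therefore work inside $J=[q^*/2,(1+q^*)/2]$.

**Scanning the sample.** Condition on $N(q)$. Under either law in the statement, the points on the two sides of $q$ form independent uniform samples. Reveal them by moving a position $p$ away from $q$ in direction $\omega\in\{+1,-1\}$. When moving left, use the left limits of $N$ and $Z$. Each scan is then a right-continuous Markov process in the time variable $x=\omega\nu(p-q^*)$.

Call a state *good* if $p\in J$ and $|N-np|\le\nu^2$. We may assume that both scans start in good states, so that $z$ is of order $n$. Every event estimated below includes the requirement that the states visited are good.

At a good state, points arrive at rate $(n-N)/(1-p)$ or $N/p$ per unit of $p$. Both equal $n(1+O(1/\nu))$. The process $V=Z/\nu$ jumps by $\omega v(p)/\nu$ at each point. Between points, its derivative in $x$ is $\omega\nu pv'(p)+O(1)$. Thus, for $|\theta|\le\nu$, the process
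$$
\exp\Big(\theta(V_{x'}-V_x)-\int_x^{x'}\Lambda_\theta(t)\,dt\Big),\qquad x'\ge x,
$$
stopped at the first bad state, is a martingale, where
$$
\Lambda_\theta=\theta\big(\omega\nu R'(p)+O(1)\big)+\nu^2\big(1+O(1/\nu)\big)\Big(e^{\theta\omega v(p)/\nu}-1-\frac{\theta\omega v(p)}\nu\Big).
$$
By (A1), there are $\kappa,\kappa'\in[c,C]$, depending on the state and on $\theta$, such that
$$
\Lambda_\theta(x)=-\kappa\theta x+\kappa'\theta^2+O(|\theta|).\tag{5}
$$

Put $w=(2s+2)/\nu$, so that $1/\nu\le w\le C$. We prove three estimates for a scan started in any good state at time $x$. Write $x_\pm=\max(\pm x,0)$.

**(a) Survival.** Let $\pi_d$ be the probability that $V\le V_x+w$ throughout $[x,x+d]$, where $0<d\le1$. Then
$$
\pi_d\le Cw(1+|x|)d^{-1/2},\qquad \pi_1\le Cw(1+|x|)e^{-cx_-}.
$$
To see this, stop when $V$ first exceeds $V_x+w$, at the first bad state, or at time $x+d$. At that time $V\le V_x+2w$.

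Take $\theta=C(1+|x|)d^{-1/2}$ with $C$ large. If $\theta>\nu$, then $\theta w>1$ and the first bound is trivial. Otherwise (5) gives $\Lambda_\theta\ge1/d$, and optional stopping yields
$$
1\le e^{2\theta w}\big(1-(1-e^{-1})\pi_d\big).
$$
Hence $\pi_d\le C\theta w$.

The second bound needs a further argument only for $x\le-C$. There $\Lambda_{-1}\le-c|x|$, and optional stopping gives $1\ge e^{-2w}\big(1+\pi_1(e^{c|x|}-1)\big)$, as required.

**(b) Return.** The probability that $V\ge V_x-w$ at some time in $[x+1,x+2]$ is at most $Ce^{-cx_+}$.

Indeed, for $x\ge C$ we have $\Lambda_1\le-cx$. Stopping at the first such time bounds the probability by $e^{w-cx}$.

**(c) Hitting.** If $s\le1$, the probability of meeting a hit before $Z$ exceeds $z+1$ is at most $Cs$.

Start a *trial* whenever $Z\ge z-3$ and no trial is running. A trial covers a quantile interval of length $T/n$, for a large constant $T$. Immediately before and after a hit we have $Z\ge z-s-1$, so every hit falls within a trial.

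The number of points in a trial is binomial with mean $T(1+o(1))$. Moving left, $Z$ exceeds $z+1$ if the trial contains no point, because $Z$ then rises by at least $cT$. Moving right, it does so if the trial contains a large enough constant number of points. Each trial thus produces an exceedance with conditional probability at least $c$. The expected number of trials started before an exceedance is at most $C$.

At a hit $p$, the number $z/v(p)$ is within $Cs$ of an integer. Its derivative in $p$ is of order $n$. Such positions occupy length at most $Cs/n$ in a trial. So each trial contains a hit with conditional probability at most $Cs$, which proves (c).

**Combining the estimates.** Fix $\omega$, and now let $x=\omega\nu(q-q^*)$ be the starting time. The opposite scan starts at time $-x$. On $\mathcal A$, both scans start with $Z\ge z-1$ and never exceed $z+s$. By (a) and independence,
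$$
\mathbb P(\mathcal A)\le Cw^2e^{-c|x|}.\tag{6}
$$
Here and below, polynomial factors are absorbed by decreasing $c$.

Let $\mathcal A(I)$ be the event that $\mathcal A$ holds and the scan in direction $\omega$ meets a hit at a time in $x+I$.

For $d\le1$, the event $\mathcal A((d,2d])$ requires four things:

* the opposite scan survives for one unit of time;
* this scan survives on $[x,x+d]$;
* it then meets a hit by time $x+2d$;
* it survives for one unit after the first such hit.

By (a), (c) and the strong Markov property,
$$
\mathbb P\big(\mathcal A((d,2d])\big)\le C\min(s,1)\,w^3d^{-1/2}e^{-c|x|}.\tag{7}
$$
The first requirement supplies the factor $e^{-cx_+}$, and the last supplies $e^{-cx_-}$.

For an integer $k\ge2$, the event $\mathcal A((k,k+1])$ first requires both scans to survive for one unit. At time $x+k-1$ we have $Z\le z+s$. The scan must then reach $Z\ge z-s-2$ during $[x+k,x+k+1]$, and (b) applies to this step. After the first such time, it must meet a hit by time $x+k+1$, and then survive for one more unit. Therefore
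$$
\mathbb P\big(\mathcal A((k,k+1])\big)\le C\min(s,1)\,w^3e^{-c|x|-c|x+k|}.\tag{8}
$$

Multiply (7) by $2d/\nu$ and sum over $d=1,\frac12,\frac14,\dots$. Multiply (8) by $(k+1)/\nu$ and sum over $k\ge2$. Adding both directions and $s/n$ times (6) gives
$$
\mathbb E\,\Xi(q,s)\le C\big(\nu^{-1}\min(s,1)w^3+\nu^{-3}sw^2\big)e^{-c|x|}\le C\nu^{-4}(s+s^3)e^{-c|x|}.\qquad∎
$$

### A.3 Proof of Theorem 1

Inequality (2) follows from (4). It implies (3) when $\varepsilon\ge1/n$. Assume now that $\varepsilon<1/n$, so that $\|h\|_\infty\le C\nu^{-2}$.

Let $H=\max(|h(\hat q_b)|,|h(\hat q_v)|)$, attained at $p\in\{\hat q_b,\hat q_v\}$. Both points satisfy $Z\ge M-2nH$, and
$$
|\hat r_b-\hat r_v|\le L|\hat q_b-\hat q_v|+H.
$$
This difference vanishes almost surely when $H=0$. The complement of $\mathcal E$ contributes at most $2e^{-2\nu}$ to its expectation. On $\mathcal E$ we distinguish two cases.

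**Case $0<H\le1/n$.** The difference is at most $C\,\Xi(p,2n|h(p)|)$. Sum over the sample points that could be $p$, and use the conditional form of Lemma 4. The contribution is at most
$$
Cn\int_0^1n^{-4/3}\,n|h(q)|\,e^{-c\nu|q-q^*|}\,dq\le Cn^{2/3}\nu^{-1/2}\varepsilon=Cn^{1/2}\varepsilon,
$$
by the Cauchy–Schwarz inequality.

**Case $t<H\le2t$, with $t=2^j/n$ and $j\ge0$.** Divide $[0,1]$ into cells of length $t$, the last possibly shorter. Let $q$ be the right endpoint of the cell containing $p$. Then $Z(q)\ge Z(p)-Lnt$, so the difference is at most $C\,\Xi(q,(4+L)nt)$.

Let $m_t$ be the number of cells containing a point where $|h|>t$. These cells are deterministic. Lemma 2 gives $m_tt\le C\operatorname{Leb}\{|h|>t/2\}$. By Lemma 4, all these cases together contribute at most
$$
C\sum_tm_t\,n^{-4/3}(nt)^3\le Cn^{5/3}\sum_tt^2\operatorname{Leb}\{|h|>t/2\}\le Cn^{5/3}\varepsilon^2.\qquad∎
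$$

## B Proofs of the results in Section 3

### B.1 Upper bounds in Theorem 2

By (1), $\Gamma_n(\delta)\le\delta$, which suffices when $\delta$ exceeds a constant. Let $\delta$ be small, and consider a strategy with $\Delta(\beta)\ge0$. Then $\operatorname{Loss}(\beta)\le2\delta$. Lemma 1 gives a profile $b$ with
$$
\Delta(\beta)\le\delta S(b)-\alpha\operatorname{Loss}(b)+2\delta e^{-2\nu}\le\delta\,\mathbb E|\hat r_b-\hat r_v|-c\varepsilon^2+2\delta e^{-2\nu}.\tag{9}
$$

In the first regime, (3) gives
$$
\Delta(\beta)\le C\delta n^{1/2}\varepsilon-(c-C\lambda_0)\varepsilon^2+4\delta e^{-2\nu}.
$$
For $\lambda_0$ small and $\delta\ge e^{-\nu}$, this is at most $Cn\delta^2$.

For every small $\delta$, (2) gives $\Delta(\beta)\le C\delta(\nu^{-1}+\varepsilon^{1/3})-c\varepsilon^2$. Hence
$$
\Gamma_n(\delta)\le C\big(\delta\nu^{-1}+\delta^{6/5}\big),\qquad\text{and}\qquad\Delta(\beta)\ge0\ \Rightarrow\ \varepsilon\le C\max\big(n^{-1},\delta^{3/5}\big).\tag{10}
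$$
The first inequality proves the upper bound in the second regime.

### B.2 The Brownian limit

**Cost of a spike.** Put $\sigma=\sqrt\rho/f(r^*)$. Since $R'(q^*)=0$, we have $q^*=r^*f(r^*)$. So $\sigma=r^*\sqrt\rho/q^*$, and $K=g(r^*)f(r^*)\sigma^3/6$.

Suppose $h(p)\ge H>0$. By monotonicity, all values in $[v(p),v(p)+H]$ bid at least $v(p)+H$. As $p\to q^*$ and $H\to0$, their contribution to $\operatorname{Loss}(b)$ is at least
$$
\int_{v(p)}^{v(p)+H}\ell(x,v(p)+H)f(x)\,dx=(K+o(1))(H/\sigma)^3.\tag{11}
$$
A spike attains equality.

**Rescaling.** Write $q_t=q^*+\rho t/\nu$. The functional central limit theorem for the local uniform empirical process gives, locally uniformly,
$$
\mathcal W_n(t):=\frac{W(q_t)-W(q^*)}{\nu\sqrt\rho}\ \Rightarrow\ \mathcal W(t).
$$
Expanding $R$ and using $W(q^*)=O_P(\sqrt n)$, we obtain jointly
$$
\mathcal Z_n(t):=\frac{Z(q_t)-Z(q^*)}{\nu r^*\sqrt\rho}\ \Rightarrow\ \mathcal Z(t):=\mathcal W(t)-t^2 .
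$$

**Uniqueness of the maximizer.** We use [13, Lemma 2.6]. It concerns a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance. Almost surely, such a process has at most one maximizer.

Let $y\ge0$ satisfy $\sum_ty(t)^3<\infty$. Then $y$ is bounded and upper semicontinuous, with countable support, so $\mathcal Z+y$ attains its maximum. Each maximizer either lies in that support or is the unique maximizer of $\mathcal Z$.

Two given support points tie with probability zero. A given support point $t$ ties with $\max\mathcal Z$ with probability zero, by the cited lemma applied after making $t$ an isolated point. So $\zeta_y$ is well defined.

The finitely supported truncations $y\mathbf 1\{y>1/m\}$ converge uniformly to $y$, so their maximizers converge almost surely to $\zeta_y$. They are dominated by the integrable variable $\sup\{|t|:\mathcal Z(t)\ge-\sup y\}$. Allowing all such $y$ therefore does not change $\Phi$.

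**Limits of profiles.** For profiles $b_n$, put $\eta_n(t)=\nu^2(b_n-v)(q_t)/\sigma$, extended by zero. We say that $\eta_n$ *hypo-converges* to $y$ if, for every $t$:

* $\limsup\eta_n(t_n)\le y(t)$ for every sequence $t_n\to t$;
* $\eta_n(t_n)\to y(t)$ for some sequence $t_n\to t$.

Every uniformly bounded sequence of functions on $\mathbb R$ has a hypo-convergent subsequence [16, Theorem 7.6].

**Lemma 5.** Suppose $\|b_n-v\|_2=O(1/n)$. Then the $\eta_n$ are uniformly bounded. Along any subsequence on which they hypo-converge to $y$:

1. $y\ge0$ and $K\sum_ty(t)^3\le\liminf n^2\operatorname{Loss}(b_n)<\infty$.
2. $\nu(r^*-\hat r_{b_n})$ is bounded in $L^2$ and converges in law to $\rho\zeta_y/f(r^*)$, jointly with $\mathcal W_n$.
3. $\nu S(b_n)\to A\,\mathbb E\zeta_y$.

*Proof.* Uniform boundedness follows from Lemma 2. Since $\int\eta_n^2=O(1/\nu)$, every $t$ is a limit of points $t_n$ with $\eta_n(t_n)\to0$. Hence $y\ge0$.

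Take finitely many points with $y(t)>0$, and apply (11) along their approximating sequences. The value intervals involved have length $O(\nu^{-2})$ and are separated by order $\nu^{-1}$, so their costs add. Together with $\operatorname{Loss}(b_n)\le C\|b_n-v\|_2^2$, this proves 1.

The variable $\hat t_n=\nu(\hat q_{b_n}-q^*)/\rho$ is bounded in $L^2$ by (4). It maximizes
$$
\mathcal Z_n(t)+\eta_n(t)\,\frac{N(q_t)}{nq^*},
$$
and the ratio tends to $1$ locally uniformly in probability. Take any joint subsequential limit, and use Skorokhod's representation to make the convergence almost sure. The two conditions of hypo-convergence show that the limit of $\hat t_n$ maximizes $\mathcal Z+y$. It therefore equals $\zeta_y$.

Since $\hat r_{b_n}=v(\hat q_{b_n})+O(\nu^{-2})$, statement 2 follows. We have $u'(r^*)=-q^*G_2(r^*)$, so uniform integrability gives $\nu\,\mathbb E[u(\hat r_{b_n})-u(r^*)]\to A\,\mathbb E\zeta_y$. For the truthful profile this limit is $A\,\mathbb E\zeta_0=0$, by symmetry. This proves 3. ∎

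### B.3 Lower bounds in Theorem 2

**First regime.** Let $I_T=\{q:|q-q^*|\le T\rho/\nu\}$ and $\varphi=\mathbf 1_{I_1}-T^{-1}\mathbf 1_{I_T}$, where the constant $T>1$ is chosen below. Then $\int\varphi=0$ and $\int\varphi^2\le2\rho/\nu$. For $0<\theta\le1$, put
$$
P_\theta(q)=q+\frac\theta\nu\int_0^q\varphi,\qquad b=v\circ P_\theta^{-1}.
$$
The function $h$ vanishes outside $I_T$, and $|h|\le C\theta\nu^{-2}$. Thus
$$
\operatorname{Loss}(b)\le C\theta^2\nu^{-5},\qquad\mathbb E|B-X|\le C\theta\nu^{-3}.
$$

The bids have the law of $v(Q')$, where $Q'$ has density $1+\theta\varphi/\nu$. By a change of measure,
$$
S(b)=\mathbb E\Big[\big(u(\hat r_v)-u(r^*)\big)\Big(\prod_i\big(1+\theta\varphi(Q_i)/\nu\big)-1\Big)\Big].
$$
The second factor equals $\theta\Sigma_n$ plus a remainder, where $\Sigma_n=\nu^{-1}\sum_i\varphi(Q_i)$. Put $m=\theta^2\nu^{-2}\int\varphi^2\le2\rho\theta^2/n$. The remainder has second moment $(1+m)^n-1-nm\le C\theta^4$. By (4),
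$$
\nu S(b)\ge\theta\,\mathbb E\big[\nu\big(u(\hat r_v)-u(r^*)\big)\Sigma_n\big]-C\theta^2.\tag{12}
$$

The sequence $\Sigma_n$ is bounded in $L^4$, so the product in (12) is uniformly integrable. By Lemma 5 with $b_n=v$, its expectation converges to
$$
A\sqrt\rho\,\big(\mathbb E[\zeta_0\xi_1]-T^{-1}\mathbb E[\zeta_0\xi_T]\big),\qquad\xi_T=\mathcal W(T)-\mathcal W(-T).
$$
The second term is $O(T^{-1/2})$ by the Cauchy–Schwarz inequality. For the first, write
$$
\mathcal W(t)=\widetilde{\mathcal W}(t)+\tfrac12\xi_1\max(-1,\min(t,1)),
$$
where $\widetilde{\mathcal W}$ is independent of $\xi_1$. Given $\widetilde{\mathcal W}$, the maximizer $\zeta_0$ is nondecreasing in $\xi_1$. It is positive for large $\xi_1$ and negative for very negative $\xi_1$. Hence $\mathbb E[\zeta_0\xi_1]>0$.

Fix $T$ large enough that the limit is positive. Then (12) gives $S(b)\ge c\theta/\nu$ for all $\theta$ below a small constant. By (1),
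$$
\Delta(b)\ge c\delta\theta\nu^{-1}-C\theta^2\nu^{-5}.
$$
Choose $\theta=c'\delta\nu^4$ with $c'$ small. This is $O(1/\nu)$ in the first regime, and it gives $\Delta(b)\ge cn\delta^2$.

**Second regime.** For small $t>0$, put $p_0=q^*+t$, $p_1=p_0+C_1t^2$ and $r=v(p_0)$. Choose the constant $C_1$ so that $rp_1\ge R(q^*)+3t^2$. Let $b=r$ on $[p_0,p_1]$ and $b=v$ elsewhere. Then $\operatorname{Loss}(b)\le Ct^6$ and $\mathbb E|B-X|\le Ct^4$.

The variable $rN(p_1)-Z(q^*)$ has mean at least $3nt^2$ and variance at most $Cnt$. By Chebyshev's inequality and Lemma 3, we have $rN(p_1)>M$ with probability at least $1-C/(nt^3)$. In that case $\hat r_b=r$.

Since $b\ge v$, with equality outside $[p_0,p_1]$, the reserve $\hat r_b$ almost surely equals $r$ or $\hat r_v$. So, once $t\nu$ exceeds a large constant,
$$
S(b)\ge\tfrac12\big(u(r)-u(r^*)\big)-\mathbb E|\hat r_v-r^*|\ge ct .
$$
By (1), $\Delta(b)\ge c\delta t-Ct^6-C\delta t^4$. Take $t=c'\delta^{1/5}$ with $c'$ small, and then take $\lambda_1$ large enough to meet the condition on $t\nu$. This gives $\Delta(b)\ge c\delta^{6/5}$. ∎

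### B.4 Proof of Theorem 3

Fix a finitely supported $y$. Place a spike of height $\sigma y(t)\nu^{-2}$ at $q_t$, for each $t$ in its support. Then $\eta_n$ hypo-converges to $y$, equality holds in (11), and $\mathbb E|B-X|=O(\nu^{-4})$. By (1) and Lemma 5,
$$
n^2\Delta(b_n)\to K\Big(\lambda\,\mathbb E\zeta_y-\sum_ty(t)^3\Big).
$$
Hence $\liminf n^2\Gamma_n(\delta_n)\ge K\Phi(\lambda)$. In particular, $\Phi$ is finite by (10).

Conversely, let $\Delta(\beta_n)\ge(1-o(1))\Gamma_n(\delta_n)$. By (10), the profiles given by Lemma 1 satisfy $\|b_n-v\|_2=O(1/n)$. Along any hypo-convergent subsequence with limit $y$, (9) and Lemma 5 give
$$
\limsup n^2\Delta(\beta_n)\le K\Big(\lambda\,\mathbb E\zeta_y-\sum_ty(t)^3\Big)\le K\Phi(\lambda).
$$
This proves the convergence of $n^2\Gamma_n(\delta_n)$. It also shows that every such limit $y$ attains $\Phi(\lambda)$.

As a supremum of affine functions, $\Phi$ is convex. It is nonnegative and $\Phi(0)=0$. Apply Theorem 2 to any one instance, for example the uniform one. It shows that $\Phi$ vanishes for small $\lambda$ and is positive for large $\lambda$. Its zero set is therefore an interval $[0,\lambda_*]$ with $0<\lambda_*<\infty$.

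If $\lambda<\lambda_*$, every limit $y$ satisfies
$$
\lambda_*\mathbb E\zeta_y\le\sum_ty(t)^3=\lambda\,\mathbb E\zeta_y,
$$
which forces $y=0$. If $\lambda>\lambda_*$, every limit satisfies $\mathbb E\zeta_y\ge\Phi(\lambda)/\lambda>0$. Both statements about the reserve now follow from Lemmas 1 and 5. ∎

### B.5 Proof of Corollary 1

The upper bound follows from (4), (10) and Lemma 1.

For the lower bound, suppose first that $\delta\ge\lambda_2n^{-5/3}$, where $\lambda_2\ge\lambda_1$ is a large constant. By Theorem 2, (1) and (4),
$$
c\delta^{1/5}\le S(\beta)\le\mathbb E|\hat r_\beta-r^*|+C/\nu,
$$
which suffices.

If the bound failed in the remaining range, there would be a sequence with $n\to\infty$, $\delta_n\le\lambda_2n^{-5/3}$, $\Delta(\beta_n)\ge0$ and $\nu\,\mathbb E|\hat r_{\beta_n}-r^*|\to0$. By (10) and Lemmas 1 and 5, some bounded $y\ge0$ would have $\zeta_y=0$ almost surely. This is impossible, since $\mathcal Z(1)>y(0)$ with positive probability. ∎

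## C Proof of Theorem 4

**Arbitrary strategies.** Put $d=\delta^{1/5}$ and suppose $\Delta(\beta)\ge0$. Take the left-continuous version of the profile from Lemma 1. Its reserve is $b(\hat q)$, where $\hat q$ maximizes $qb(q)$.

Since $R(\hat q)\ge R(q^*)-2\|h\|_\infty$, Lemma 2 gives $|\hat q-q^*|\le C\varepsilon^{1/3}$ and $S(\beta)\le C\varepsilon^{1/3}$. Then (1) yields $\varepsilon\le Cd^3$, so $\|h\|_\infty\le Cd^2$. Write $\hat q=q^*+\rho t$, where $t=O(d)$.

By averaging $h^2$, some point within $d^{3/2}$ of $q^*$ has $|h|\le Cd^{9/4}$. Therefore $\hat q\,b(\hat q)\ge R(q^*)-o(d^2)$. Expanding $R$ gives $h(\hat q)\ge\sigma t^2-o(d^2)$.

By (11), the loss is at least $Kt^6-o(d^6)$. Also $S(\beta)=At+o(d)$. Thus, uniformly over these strategies,
$$
\Delta(\beta)\le A\delta t-Kt^6+o(d^6).
$$
The main term is largest at $t=(A\delta/(6K))^{1/5}$, where it equals $\frac56A\delta t$.

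For this $t$, place a spike at $q^*+\rho t$ of height $(1+o(1))\sigma t^2$, just high enough that its revenue exceeds $R(q^*)$. By (1) and (11), it attains the bound up to $o(d^6)$.

**Quasi-regular strategies.** Let $R_B(r)=r\,\mathbb P(B\ge r)$ and $R_X(r)=r(1-F(r))$. A profitable strategy has reserve $r^*-t$ with $0<t=O(d)$. The profile from Lemma 1 has the same revenue curve on $I=[r^*-t,r^*]$.

By quasi-concavity, $R_B$ is nonincreasing on $I$. In contrast, $R_X(r+t/2)-R_X(r)\ge ct^2$ for $r$ in the first quarter of $I$. Hence
$$
ct^3\le\int_I|R_B-R_X|\le C\varepsilon\,(t+\|h\|_\infty)^{1/2}.
$$
For the second inequality, a quantile $q$ contributes at most $|h(q)|$, and only if $v(q)$ is within $\|h\|_\infty$ of $I$. The Cauchy–Schwarz inequality then applies.

If $\|h\|_\infty\le t$, we obtain $\varepsilon^2\ge ct^5$. Otherwise Lemma 2 gives the stronger bound $\varepsilon^2\ge ct^3$. So $\Delta(\beta)\le\delta t-ct^5\le C\delta^{5/4}$.

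For the lower bound, use the doubly thresholded strategy of [7, Theorem 1] given by
$$
b(q)=\min\{v(q),(R(q^*)-t^2)/q\}.
$$
Its revenue curve $\min\{R_X,R(q^*)-t^2\}$ is quasi-concave, and its reserve is at most $r^*-ct$. Its loss is at most $Ct^5$, and $\mathbb E|B-X|\le Ct^3$. Taking $t=c'\delta^{1/4}$ with $c'$ small, (1) gives $\Delta(b)\ge c\delta^{5/4}$. ∎
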